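# Simplicial Skeleton Regression: Exact Rates for Prediction from a Few Active Knots

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a smooth function on a $d$-dimensional manifold can be represented by $k$ stored coefficients when each prediction is a linear combination of only $m+1$ of them. A linear spline on a skeleton with $k$ knots and $m$-dimensional faces has this form. For Hölder smoothness $1<\beta\le2$ and $0\le m\le d$, the optimal error has exact order $k^{-\gamma_m}$, where

$$
\gamma_m=\frac{\beta}{d}\Big(1-\prod_{i=0}^{m}\frac{d-i}{\beta' d-i}\Big),\qquad \beta'=\frac{\beta}{\beta-1}.
$$

A skeleton on randomly sampled knots attains this rate, and the lower bound holds for all measurable features. Thus every added simplex dimension helps, up to $d$, and a graph already achieves at least three quarters of the full exponent $\beta/d$. For arbitrary $\beta>0$, we show that the full exponent is attainable if and only if at least $\binom{\lceil\beta\rceil-1+d}{d}$ features may be active. We also derive the minimax regression risk under a budget of $k$ knots for $1<\beta\le2$.

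## 1 Introduction

A common way to regress on covariates with manifold structure is to summarize them by $k$ representative points, attach a coefficient to each, and predict from a few of these coefficients. Vector quantization uses one coefficient per prediction. Wei and Chen (2023) connect $k$-means knots into a graph called the *skeleton*, project each covariate using its two nearest knots, and fit, among other models, a linear spline on the graph. This spline uses two coefficients per prediction. They leave open whether higher-dimensional simplices would predict better, and they conjecture that the best number of knots depends on the intrinsic dimension.

Related representations have been studied in machine learning. Yu and Zhang (2009) introduce local coordinate coding and obtain error $k^{-\beta/d}$ for $1<\beta\le2$ by using $d+1$ knots per neighborhood. This is the order of the Kolmogorov width, so no linear space of dimension $k$ does better (Pinkus, 1985). Liu, He and Chang (2010) code each point by a few nearest anchors. Dasgupta and Tosh (2020) and Baykal et al. (2022) give approximation guarantees for sparsely activated models with Lipschitz targets, a case where one active feature already gives the optimal rate. For $\beta>1$, these results leave the error with $2$ to $d$ active features somewhere between $k^{-\beta/d}$ and $k^{-1/d}$. To our knowledge, no sharp rate was known in this range, which contains every graph skeleton of a manifold with $d\ge2$.

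Our goal is to close this gap. We find the exact rate for $1<\beta\le2$, with no logarithmic loss, and show that skeleton splines are optimal among all linear predictors of the same size and sparsity. The optimal construction joins one nearby knot to knots at increasingly large distances. Restricting the faces to the nearest $k$-means knots forfeits the entire gain when $m<d$.

Several ideas come from other areas. Our projection rule minimizes the localization cost of Yu and Zhang (2009) under a sparsity constraint. The idea that a small correction can be read from a distant location underlies bipartite and multipartite lookup tables (Das Sarma and Matula, 1995; de Dinechin and Tisserand, 2005).

The quantity we bound is an approximate version of the outer dimension of a linear data structure (Paturi and Pudlák, 2006; Dvir, Golovnev and Weinstein, 2019). Our lower bound uses cell sampling (Siegel, 2004; Panigrahy, Talwar and Wieder, 2010) and spread set families (Alweiss et al., 2021). The new step is to run these arguments at all spatial scales along one nested family of sets and compare the outcome with a volume bound.

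*Outline.* Section 2 describes the framework, and Section 3 states the results. Section 4 gives examples, and Section 5 lists open directions. Proofs are in Appendix B.

## 2 Simplicial Skeleton Framework

The covariates have distribution $P$ on a $d$-dimensional manifold $M\subset\mathbb R^D$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2(P)$ norm, and $[k]=\{1,\dots,k\}$.

### 2.1 Skeleton Construction

Given knots $V_1,\dots,V_k$, the *$m$-skeleton* consists of the simplices spanned by at most $m+1$ knots. We identify its points with their barycentric coordinates,

$$
\mathcal S_m=\Big\{w\in[0,1]^k:\ \sum_jw_j=1,\ \ \#\{j:w_j\ne0\}\le m+1\Big\}.
$$

Faces that happen to cross in $\mathbb R^D$ are not glued. A linear spline on the skeleton is a function $w\mapsto\theta^Tw$, where $\theta_j$ is its value at $V_j$.

### 2.2 Data Projection

For $1<\beta\le2$, let $\Pi(x)\in\mathcal S_m$ be a measurably chosen minimizer in

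$$
\Delta(x)=\min_{w\in\mathcal S_m}\Big\{\Big|x-\sum_jw_jV_j\Big|+\sum_jw_j|x-V_j|^\beta\Big\}.\tag{2.1}
$$

This rule allows a distant knot if its weight is small. It requires no knowledge of $M$ or $d$.

> **Algorithm 1: Simplicial Skeleton Regression**
>
> **Input:** Observations $(X_i,Y_i)_{i\le n}$ and $k$ independent unlabeled draws from $P$.
>
> 1. **Skeleton Construction.** Use the unlabeled draws as knots.
> 2. **Data Projection.** Compute $\Pi(X_i)$ from (2.1).
> 3. **Estimation.** Fit $\hat\theta$ by least squares of $Y_i$ on $\Pi(X_i)$.
> 4. **Prediction.** Return $\hat\theta^T\Pi(x)$, truncated to $[-1,1]$.

### 2.3 Sparse Feature Maps

We compare the skeleton with a much larger class of methods. A measurable map $\phi:M\to\mathbb R^k$ is *$s$-sparse* if its active set $S(x)=\{j:\phi_j(x)\neq0\}$ has at most $s$ elements for every $x$. We assume no continuity, boundedness, positivity or locality. The map $\Pi$ is $(m+1)$-sparse.

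For $\beta>0$, put $r=\lceil\beta\rceil-1$. Let $\mathcal F_\beta$ contain the functions on $\mathbb R^D$ whose derivatives of orders $0,\dots,r$ have norm at most $1$ and whose $r$th derivative is $(\beta-r)$-Hölder with constant $1$. Define

$$
\operatorname{err}(f,\phi)=\inf_{\theta\in\mathbb R^k}\|f-\theta^T\phi\|,\qquad
\mathcal W(k,s)=\inf_{\phi\ s\text{-sparse}}\ \sup_{f\in\mathcal F_\beta}\operatorname{err}(f,\phi).
$$

## 3 Optimal Rates for Skeleton Regression

We use the following assumptions throughout.

- **A1** $M$ is a compact $C^\infty$ submanifold of dimension $d\ge1$ without boundary.
- **A2** $P$ has a density on $M$ that is bounded above and bounded away from zero.

Constants $c,C>0$ may depend on $\beta$, $M$, $P$ and the sparsity, but never on $k$, $n$ or $\phi$. For $1<\beta\le2$ and $0\le m\le d$, let

$$
\gamma_m=\frac{\beta}{d}\Big(1-\prod_{i=0}^{m}\frac{d-i}{\beta' d-i}\Big),\qquad\beta'=\frac\beta{\beta-1}.\tag{3.1}
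$$

### 3.1 Approximation by the Skeleton

**Theorem 1 (Skeleton Approximation).** *Let $1<\beta\le2$ and $0\le m\le d$, and draw the knots independently from $P$. Then*

$$
\sup_{f\in\mathcal F_\beta}\Big|f(x)-\sum_j\Pi_j(x)f(V_j)\Big|\le\Delta(x)\quad\text{for all }x,
\qquad\sup_{x\in M}\mathbb E\,\Delta(x)^2\le Ck^{-2\gamma_m}.
$$

The proof is in Appendix B.2. The constant has no explicit dependence on the ambient dimension.

To see the mechanism, take $m=1$ and $\beta=2$. The nearest knot lies at distance $h\approx k^{-1/d}$ from $x$. Among the roughly $k\rho^d$ knots at distance $\rho$, one lies on the opposite side of $x$, up to an angle $(k\rho^d)^{-1/(d-1)}$. The edge joining these two knots misses $x$ by $h$ times this angle. The far knot has weight $h/\rho$, so the interpolation error is $h\rho$. Balancing the two errors gives $\rho=k^{-1/(2d-1)}$.

*Remark 1.* Moving $x$ and each knot by at most $\eta\le1$ changes (2.1) to at most $2\Delta(x)+10\eta$. Hence covariates perturbed off $M$ by at most $\eta$ have root mean squared approximation error $O(k^{-\gamma_m}+\eta)$.

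### 3.2 Optimality among All Sparse Features

The next theorem is our main result.

**Theorem 2 (Exact Rate).** *Let $1<\beta\le2$ and $0\le m\le d$. For each $k$ there is a random function $f$, taking finitely many values in $\mathcal F_\beta$, such that every $(m+1)$-sparse $\phi:M\to\mathbb R^k$ satisfies*

$$
\mathbb E\operatorname{err}(f,\phi)^2\ge ck^{-2\gamma_m}.
$$

*Consequently, $\mathcal W(k,m+1)\asymp k^{-\gamma_m}$.*

The proof is in Appendices B.3 and B.4. Optimized knots, signed weights, stored derivatives and hashing therefore cannot improve the rate of the skeleton spline. Since the law of $f$ does not depend on $\phi$, the bound also covers randomized features and features learned from covariates.

The exponents satisfy $1/d=\gamma_0<\gamma_1<\dots<\gamma_d=\beta/d$. Each factor in the product in (3.1) is at most $1/2$, so $\gamma_m\ge(1-2^{-m-1})\beta/d$ in every dimension.

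### 3.3 Higher-Order Smoothness

**Theorem 3 (Sparsity Threshold).** *Let $\beta>0$ and $p=\binom{\lceil\beta\rceil-1+d}{d}$. If $s\ge p$, then $\mathcal W(k,s)\asymp k^{-\beta/d}$. If $1\le s<p$, there is $\alpha=\alpha(\beta,d,s)>0$ such that*

$$
\mathcal W(k,s)\ge ck^{-(1-\alpha)\beta/d}.
$$

The proof is in Appendix B.5. The number $p$ counts the coefficients of a local Taylor polynomial, and using even one fewer active feature costs a power of $k$. This resembles the link between approximation order and polynomial reproduction in Strang and Fix (1973). Here the features need no translation or scaling structure.

### 3.4 Limitation of Nearest-Knot Projection

**Proposition 4 (Saturation).** *Fix $\beta>0$, $1\le s\le d$, $K\ge s$ and $A>0$. Suppose $V_1,\dots,V_k\in\mathbb R^D$ satisfy*

$$
\int\min_j|x-V_j|^2\,dP(x)\le Ak^{-2/d}.
$$

*Let $\phi$ be $s$-sparse, with $\phi_j(x)\ne0$ only if $V_j$ is among the $K$ knots nearest to $x$. Then $\sup_{f\in\mathcal F_\beta}\operatorname{err}(f,\phi)\ge ck^{-1/d}$ for all large $k$, where $c$ also depends on $K$ and $A$.*

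The proof is in Appendix B.6. The condition on the knots holds for every constant-factor solution of population $k$-means. With such knots and $d\ge2$, the linear spline of Wei and Chen (2023) has no better approximation rate than a piecewise constant fit.

### 3.5 Prediction Risk and the Number of Knots

Let $Y_i=f(X_i)+U_i$ for $i\le n$, where the $X_i\sim P$ and $U_i\sim N(0,1)$ are independent. Consider estimators $\hat\theta^T\phi$ with $\phi:M\to\mathbb R^k$ $(m+1)$-sparse. The map $\phi$ may depend on $P$, the covariates and independent randomness. The vector $\hat\theta$ may also depend on the responses. Let $\mathcal R(n,k,m)$ be the infimum of $\sup_{f\in\mathcal F_\beta}\mathbb E\|\hat\theta^T\phi-f\|^2$ over these estimators.

**Theorem 5 (Regression with a Knot Budget).** *Let $1<\beta\le2$, $0\le m\le d$ and $n\ge2$. Then*

$$
\mathcal R(n,k,m)\asymp n^{-2\beta/(2\beta+d)}+k^{-2\gamma_m},
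$$

*and a spline on the skeleton of Theorem 1 attains this order. The least squares estimator in Algorithm 1 has risk at most $C(k^{-2\gamma_m}+k\log n/n)$.*

The proof is in Appendix B.7. The smallest knot budget that permits the usual minimax rate is therefore

$$
k\asymp n^{\beta/\{(2\beta+d)\gamma_m\}}.
$$

This makes precise how the required number of knots depends on the intrinsic dimension.

## 4 Examples

For $\beta=2$, formula (3.1) becomes $\gamma_m=\frac2d\big\{1-\binom d{m+1}/\binom{2d}{m+1}\big\}$.

| $d$ | points | graph | triangles | tetrahedra | unrestricted |
|---|---|---|---|---|---|
| 2 | 1/2 | 5/6 | 1 | 1 | 1 |
| 3 | 1/3 | 8/15 | 19/30 | 2/3 | 2/3 |
| 4 | 1/4 | 11/28 | 13/28 | 69/140 | 1/2 |

*Table 1: Optimal approximation exponents for $\beta=2$.*

On a surface, the minimax risk is $n^{-2/3}$. To reach it, an optimal graph needs order $n^{2/5}$ knots and a triangle complex needs order $n^{1/3}$. A nearest-knot graph as in Proposition 4 needs at least order $n^{2/3}$. Thus the default of $\sqrt n$ knots in Wei and Chen (2023) is enough with projection (2.1), but too few for their nearest-knot spline.

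## 5 Conclusion

For a fixed number of knots and $1<\beta\le2$, each added simplex dimension up to $d$ improves the approximation rate by an explicit power. No other linear representation of the same sparsity has a better rate. Three questions remain open.

- **Smoother targets.** For $\beta>2$, Theorem 3 locates the threshold but does not determine the exponents below it.
- **Supervised features.** Our lower bounds do not cover features fitted to the responses or nonlinear functions of the active coefficients.
- **Continuous projection.** The map $\Pi$ can be discontinuous. We do not know the rate if the features must be continuous.

# Appendices

## A Computational Complexity

The Gram matrix of the knots costs $O(k^2D)$ operations once. Projecting a point then takes $O(kD)$ operations for inner products, followed by $O(k^{m+1})$ convex problems in at most $m+1$ variables. The count $k$ in our theorems refers to fitted coefficients and does not include this search.

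## B Proofs

### B.1 Critical Scales

For $1<\beta\le2$, put $s=m+1$ and $b=\beta-1$. For $0\le i\le s$, define

$$
\pi_i=\prod_{l=i}^{m}\frac{d-l}{\beta'd-l},\qquad\rho_i=k^{-(1-\pi_i)/d},\qquad
\varepsilon=\rho_0^\beta=k^{-\gamma_m},\qquad h_i=\varepsilon/\rho_i^{\,b},
$$

with $\pi_s=1$. Then

$$
\rho_0\le\dots\le\rho_s=1,\qquad\rho_0=h_0\ge\dots\ge h_s=\varepsilon,\qquad\rho_m\le k^{-1/(2d)}.
$$

Since $\beta'-1=1/b$, we have $b(d-i)(\pi_{i+1}-\pi_i)/d=\pi_i$. Equivalently,

$$
k\rho_i^d=(h_i/h_{i+1})^{d-i},\qquad0\le i\le m.\tag{B.1}
$$

In particular, $h_1=k^{-1/d}$.

### B.2 Skeleton Approximation (Theorem 1)

*Proof.* For $f\in\mathcal F_\beta$, we have $|\nabla f|\le1$ and

$$
|f(V_j)-f(x)-\nabla f(x)^T(V_j-x)|\le|V_j-x|^\beta.
$$

Averaging with weights $\Pi_j(x)$ gives the first claim, as in Yu and Zhang (2009).

Since $\Delta$ is bounded on $M$, we may assume $k$ is large. Fix $x\in M$. By A1, a neighborhood of $x$ in $M$ is a graph $u\mapsto x+u+N(u)$ over a tangent ball of radius $r_*\le1$, with $|N(u)|\le C|u|^2$. By A2, the image of a measurable set $B$ in this ball has probability at least $c\operatorname{vol}(B)$. The constants are uniform in $x$.

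*Choice of knots.* Let $1\le\tau\le r_*/(3\rho_m)$. Split the knots into groups $0,\dots,m$, each of size at least $\lfloor k/s\rfloor$. From group $i$ we seek a knot with tangent coordinate $u_i$ in a region $B_i$, defined recursively.

Take $B_0=\{0<|u|\le\tau h_1/2\}$ and $e_1=-u_0/|u_0|$. For $i\ge1$, given orthonormal $e_1,\dots,e_i$, let $B_i$ consist of the tangent vectors

$$
\tau\rho_i\Big(\sum_{l\le i}y_{il}e_l+v_i\Big)
$$

such that

$$
y_{il}\in[-\tfrac1{2d},0]\ \ (l<i),\qquad y_{ii}\in[1,2],\qquad v_i\perp e_1,\dots,e_i,\qquad|v_i|\le\frac{h_{i+1}}{2h_i}.
$$

After choosing $u_i$, if $i<m$, take a unit tangent vector $e_{i+1}\perp e_1,\dots,e_i$ with $v_i=-|v_i|e_{i+1}$.

Each $B_i$ lies in the tangent ball and, by (B.1), has volume at least $c\tau^d/k$. Conditioning on the earlier groups shows that all choices succeed except with probability at most $se^{-c\tau^d}$.

*Choice of weights.* Suppose they succeed and $m\ge1$. Consider the equations

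$$
z_l=\frac1{y_{ll}}\Big(\zeta_l+\sum_{i>l}|y_{il}|z_i\Big),\qquad1\le l\le m,
$$

where $\zeta_1=|u_0|/\tau$ and $\zeta_l=|v_{l-1}|z_{l-1}$ for $l\ge2$. On the box $\prod_{l=1}^m[0,h_l]$, both terms in parentheses lie in $[0,h_l/2]$. The right side therefore maps the box into itself, and Brouwer's theorem gives a solution there.

Put $t_0=1$ and $t_i=z_i/\rho_i$. The equations say that $\sum_it_iu_i$ is orthogonal to $e_1,\dots,e_m$, so this sum equals $\tau z_mv_m$. Hence

$$
\Big|\sum_{i=0}^mt_iu_i\Big|\le\tau\varepsilon,\qquad
\sum_{i=0}^mt_i|u_i|^\beta\le C\tau^\beta\Big(h_1^\beta+\sum_{i=1}^mh_i\rho_i^{\,b}\Big)\le C\tau^\beta\varepsilon.
$$

Both bounds also hold when $m=0$.

Give the chosen knots the weights $t_i/\sum_lt_l$. Since $\sum_lt_l\ge1$ and $|N(u_i)|\le C|u_i|^\beta$, we obtain

$$
\mathbb P\{\Delta(x)>C\tau^\beta\varepsilon\}\le se^{-c\tau^d}.
$$

This holds for $1\le\tau\le ck^{1/(2d)}$. Integrating the tail and using the boundedness of $\Delta$ gives $\mathbb E\Delta(x)^2\le C\varepsilon^2+Ce^{-c\sqrt k}\le C\varepsilon^2$. ∎

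### B.3 Lemmas for the Lower Bounds

In this subsection, $\beta>0$ and $s\ge1$ are arbitrary.

*Reduction to a cube.* A tangent projection followed by a similarity gives an affine map $\Gamma:\mathbb R^D\to\mathbb R^d$ that takes a piece of $M$ onto $\Omega=[0,1]^d$ in a bi-Lipschitz way. On this piece, $P$ is comparable to the pullback of Lebesgue measure $\mu$. If $g$ lies in the Hölder ball on $\mathbb R^d$, then $cg\circ\Gamma\in\mathcal F_\beta$. It therefore suffices to prove the approximation lower bounds on $(\Omega,\mu)$. In B.3–B.5, $\operatorname{err}$ refers to $L^2(\mu)$.

*Test functions.* Let $\nu(y)\in\mathbb R^p$ list the monomials of degree at most $r$ in $d$ variables. Fix a smooth $\chi$ supported in $(-1,2)^d$ with $\chi=1$ on $\Omega$. For a dyadic cube $Q\subset\Omega$ with side $\rho$ and lower corner $x_Q$, put

$$
\psi_Q(x)=(\chi\nu)\Big(\frac{x-x_Q}\rho\Big),\qquad f_\rho=c_0\rho^\beta\sum_Q\xi_Q^T\psi_Q.
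$$

The sum is over cubes of side $\rho$, and the $\xi_Q\in\{\pm1\}^p$ are independent and uniform. The supports have bounded overlap, so derivatives of $f_\rho$ of order $l\le r+1$ are $O(c_0\rho^{\beta-l})$. Thus $f_\rho$ lies in the Hölder ball for small $c_0=c_0(d,\beta)$.

Fix an $s$-sparse $\phi$. Let $E\subset\Omega$ have positive measure, write $\mu_E$ for the uniform law on $E$, and let $T\subset[k]$ have $|T|\le s$. We call $(E,T)$ *$q$-spread* if

$$
\mu_E\{x:U\subset S(x)\}\le q^{|U|}\qquad\text{for all }U\subset[k]\setminus T.
$$

The first lemma says that, in most cubes, features used this thinly add no local rank.

**Lemma 6 (One Scale).** *There are constants $c_1\le1$ and $C_1$ with the following property. Suppose $k\rho^d\ge1$, $0<a\le1/2$, $\eta>0$ and $\mathbb E\operatorname{err}(f_\rho,\phi)^2\le\eta^2\rho^{2\beta}$. Put*

$$
q=\frac{c_1a^{s+2}}{k\rho^d},\qquad\lambda=\frac{C_1\eta}{\sqrt a}.
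$$

*Then there is $G\subset\Omega$ with $\mu(G)\ge1-2a$ such that the following holds. For every dyadic cube $Q$ of side $\rho$ and every $q$-spread pair $(E,T)$ with $E\subset G\cap Q$, some linear subspace $L\subset\mathbb R^p$ with $\dim L\le|T|$ satisfies*

$$
\mu_E\{x:\operatorname{dist}(\psi_Q(x),L)>\lambda\}\le a.\tag{B.2}
$$

*Proof.* Let $\Psi(x)=(\psi_Q(x))_Q$. Project each coordinate of $\Psi$ orthogonally onto the finite-dimensional space $\{\theta^T\phi\}\cap L^2(\mu)$. This gives fixed vectors $u_1,\dots,u_k$ and a residual $e$ with

$$
\Psi(x)=\sum_j\phi_j(x)u_j+e(x).\tag{B.3}
$$

By independence of the signs, $\mathbb E\operatorname{err}(f_\rho,\phi)^2=c_0^2\rho^{2\beta}\int|e|^2d\mu$. Hence $G'=\{|e|^2\le\eta^2/(c_0^2a)\}$ has measure at least $1-a$.

Call $Q$ *bad* if some $q$-spread pair $(E_Q,T_Q)$ with $E_Q\subset G'\cap Q$ violates (B.2) for every $L$ of dimension at most $|T_Q|$. Fix one such pair for each bad cube. We show that the bad cubes have total measure at most $a$. Removing them from $G'$ then gives $G$.

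Split the cubes into $2^d$ classes by the parities of their grid coordinates. For distinct cubes $Q,Q'$ in one class, $\psi_{Q'}$ vanishes on $Q$. Fix a class, and let $N$ be its number of bad cubes. Let $W_0,\dots,W_s$ be independent random subsets of $[k]$, each containing every index independently with probability $q$. Put $W=\bigcup_iW_i$.

*Step 1: sampling finds a point in any fixed subset.* Let $(E,T)$ be $q$-spread, let $B\subset E$ have positive measure, and write $S'(x)=S(x)\setminus T$. The variable

$$
Z=\int_Bq^{-|S'(x)|}\mathbf 1\{S'(x)\subset W_i\}\,d\mu_E(x)
$$

has mean $\mu_E(B)$. Its second moment satisfies

$$
\begin{aligned}
\mathbb EZ^2&=\iint_{B\times B}q^{-|S'(x)\cap S'(x')|}\,d\mu_E(x')\,d\mu_E(x)\\
&\le\int_B\sum_{U\subset S'(x)}q^{-|U|}\mu_E\{x':U\subset S(x')\}\,d\mu_E(x)\le2^s\mu_E(B).
\end{aligned}
$$

By Cauchy–Schwarz,

$$
\mathbb P\{S'(x)\subset W_i\text{ for some }x\in B\}\ge2^{-s}\mu_E(B).\tag{B.4}
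$$

*Step 2: a bad cube yields well-conditioned points.* Fix a bad cube $Q$ with pair $(E,T)$, and put $t=|T|$. We try to choose $x_0,\dots,x_t$ in turn. At stage $i$, let $g_i(x)$ be the distance from $\psi_Q(x)$ to the span of $\psi_Q(x_0),\dots,\psi_Q(x_{i-1})$.

Choose $B_i\subset E\setminus\bigcup_{l<i}B_l$ with $\mu_E(B_i)=a/(s+1)$ such that

$$
\inf_{B_i}g_i\ \ge\sup_{E\setminus\bigcup_{l\le i}B_l}g_i.
$$

This is possible because $\mu_E$ has no atoms. Badness gives $\mu_E\{g_i>\lambda\}>a$, while $\mu_E(\bigcup_{l\le i}B_l)\le a$. Hence $g_i>\lambda$ on $B_i$.

If possible, pick $x_i\in B_i$ with $S'(x_i)\subset W_i$. The set $B_i$ depends only on $W_0,\dots,W_{i-1}$. By (B.4), all $t+1$ choices succeed with probability at least

$$
\omega=\Big(\frac a{2^s(s+1)}\Big)^{s+1}.
$$

Suppose they succeed, and let $R$ be the triangular Gram–Schmidt factor of $\psi_Q(x_0),\dots,\psi_Q(x_t)$. Then $R_{ii}=g_i(x_i)>\lambda$, and $|R_{il}|\le g_i(x_l)\le R_{ii}$ for $l>i$. So $R$ is a diagonal matrix with entries above $\lambda$ times a unit triangular matrix with entries bounded by $1$. All its $t+1$ singular values are therefore at least $\lambda/C_s$.

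*Step 3: few cubes can succeed together.* Let $N'$ be the number of successful cubes in the class. We claim that $N'\le2|W|$ for every outcome.

Form the matrix whose rows are the vectors $\Psi(x)$ at the chosen points of successful cubes, keeping only the columns of those cubes. It is block diagonal with

$$
n'=\sum_{Q\text{ successful}}(|T_Q|+1)\le(s+1)N'
$$

rows. By Step 2, it has $n'$ singular values of size at least $\lambda/C_s$.

Every feature active at a chosen point belongs to $W$ or to the corresponding $T_Q$. By (B.3), the matrix is within squared Frobenius distance $n'\eta^2/(c_0^2a)$ of a matrix of rank at most $|W|+n'-N'$. If $N'>2|W|$, the Eckart–Young theorem gives

$$
\frac{N'}2\,\frac{\lambda^2}{C_s^2}\le\frac{(s+1)N'\eta^2}{c_0^2a}.
$$

This is false for large $C_1$, which proves the claim.

Taking expectations gives $\omega N\le2(s+1)qk$. Summed over the classes, the bad cubes have measure at most $2^{d+1}(s+1)qk\rho^d/\omega$. This is at most $a$ for small $c_1$. ∎

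**Lemma 7 (All Scales).** *Let $\ell=2^{-J}$ satisfy $k\ell^d\ge1$, and let $a_0,\dots,a_J>0$ have sum at most $1/4$. Let $f$ equal $f_{2^j\ell}$ with probability $a_j$ and equal $0$ otherwise. Suppose $\mathbb E\operatorname{err}(f,\phi)^2\le\delta^2\ell^{2\beta}$ for some $\delta>0$. Put*

$$
q_j=\frac{c_1a_j^{s+2}}{k(2^j\ell)^d},\qquad\lambda_j=\frac{C_1\delta2^{-j\beta}}{a_j}.
$$

*Then there exist*

- *dyadic cubes $Q_0\subset\dots\subset Q_J$, where $Q_j$ has side $2^j\ell$,*
- *sets $Q_0\supset E_0\supset\dots\supset E_J$,*
- *integers $0=t_{-1}\le t_0\le\dots\le t_J\le s$ and subspaces $L_j$ with $\dim L_j\le t_j$,*

*such that, for $0\le j\le J$,*

$$
\operatorname{dist}(\psi_{Q_j}(x),L_j)\le\lambda_j\quad\text{for }x\in E_j,\tag{B.5}
$$

$$
\mu(E_j)\ge\frac{\ell^d}4\prod_{l=0}^jq_l^{\,t_l-t_{l-1}}.\tag{B.6}
$$

*Proof.* Apply Lemma 6 at scale $2^j\ell$ with $a=a_j$ and $\eta=\delta2^{-j\beta}/\sqrt{a_j}$. The intersection $G$ of the resulting sets has measure at least $1/2$. Choose $Q_0$ with $\mu(G\cap Q_0)\ge\ell^d/2$, and let $Q_j$ be its ancestors. Start with $E_{-1}=G\cap Q_0$ and $T_{-1}=\emptyset$.

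At stage $j$, choose $U\subset[k]\setminus T_{j-1}$ to maximize

$$
q_j^{-|U|}\mu\{x\in E_{j-1}:U\subset S(x)\}.
$$

Put $E_j'=\{x\in E_{j-1}:U\subset S(x)\}$, $T_j=T_{j-1}\cup U$ and $t_j=|T_j|$. Comparison with the empty set gives $\mu(E_j')\ge q_j^{|U|}\mu(E_{j-1})>0$. Since $T_j\subset S(x)$ on $E_j'$, we have $t_j\le s$. Comparison with supersets of $U$ shows that $(E_j',T_j)$ is $q_j$-spread.

Lemma 6 gives $L_j$ and a subset $E_j\subset E_j'$ of relative measure at least $1-a_j$ on which (B.5) holds. Finally, $\prod_j(1-a_j)\ge3/4$ gives (B.6). ∎

**Lemma 8 (Flats and Volume).**

*(a) Let $L\subset\mathbb R^{d+1}$ have dimension at most $t$, and let $\lambda\le1/2$. The set $\{y\in\Omega:\operatorname{dist}((1,y),L)\le\lambda\}$ is empty if $t=0$. Otherwise it lies within $C\lambda$ of an affine subspace of dimension at most $t-1$.*

*(b) Let $1\le i\le d$. Suppose that, for each $1\le l\le i$, the set $E\subset\Omega$ lies within $w_l$ of an affine subspace of dimension at most $l-1$. Then $\mu(E)\le Cw_1\cdots w_{i-1}w_i^{d-i+1}$.*

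*Proof.* (a) If $(z_0,z)\in L$ is within $\lambda$ of $(1,y)$, then $z_0\ge1/2$ and $|z/z_0-y|\le2(1+\sqrt d)\lambda$. The point $z/z_0$ lies in $\{y':(1,y')\in L\}$, which has dimension at most $t-1$.

(b) We may assume $\mu(E)>0$. By John's theorem, the closed convex hull of $E$ contains an ellipsoid whose $d$-fold dilate covers $E$. Let its semiaxes be $\sigma_1\ge\dots\ge\sigma_d$. The ellipsoid lies within $w_l$ of the $l$th affine subspace. The span of its first $l$ axes contains a direction orthogonal to that subspace, so $\sigma_l\le w_l$. Now use $\mu(E)\le C\prod_l\sigma_l$. ∎

### B.4 Exact Rate (Theorem 2)

*Proof.* We first recall the classical bound, which holds for every $\beta>0$ and every sparsity. Place $2k$ disjoint translates of a smooth bump in $\Omega$, with width of order $k^{-1/d}$ and height $ck^{-\beta/d}$. Add them with independent signs. A space of dimension at most $k$ captures at most half of the expected squared norm, so

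$$
\mathbb E\operatorname{err}(f,\phi)^2\ge ck^{-2\beta/d}.\tag{B.7}
$$

This settles $m=d$. From now on $s=m+1\le d$, and $\nu(y)=(1,y)$.

*The random function.* Take $\ell=2^{-J}\in[\rho_0,2\rho_0)$. Define integers $0=j_0^*\le\dots\le j_s^*=J$ by $2^{j_i^*}\ell\in[\rho_i,2\rho_i)$. Put

$$
\kappa=\frac1{s+3},\qquad a_j=c_2\max_{0\le i\le s}2^{-\kappa|j-j_i^*|},
$$

where $c_2=c_2(s)$ makes the sum at most $1/4$. Let $f$ be as in Lemma 7. Its law does not depend on $\phi$.

Suppose $\mathbb E\operatorname{err}(f,\phi)^2\le\delta^2\ell^{2\beta}$ for a small constant $\delta\le1$, and apply Lemma 7. Constants below do not depend on $\delta$. Since $a_j\ge c_22^{-\kappa j}$, all $\lambda_j$ are at most $1/2$ when $\delta$ is small. By (B.5) and Lemma 8(a), $t_0\ge1$, and $E_j$ lies within

$$
C\lambda_j2^j\ell\le C\delta\ell2^{-bj}/a_j\tag{B.8}
$$

of an affine subspace of dimension at most $t_j-1$.

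We show by induction that

$$
t_{j_i^*}\ge i+1,\qquad0\le i\le s.\tag{B.9}
$$

The case $i=s$ contradicts $t_J\le s$, so this will prove the lower bound.

The case $i=0$ was just shown. Suppose (B.9) first fails at some $i\ge1$. Then $t_{j_i^*}=i$. Put $E=E_{j_i^*}$, and for $0\le l<i$ let

$$
j_l=\min\{j:t_j\ge l+1\},\qquad g_l=j_l^*-j_l\ge0.
$$

Note that $g_0=0$ and $a_{j_l}\ge c_22^{-\kappa g_l}$.

*The set $E$ is large.* By (B.6),

$$
\mu(E)\ge\frac{\ell^d}4\prod_{l=0}^{i-1}q_{j_l}\ge c\,h_0^d\prod_{l=0}^{i-1}\frac{2^{\{d-\kappa(s+2)\}g_l}}{k\rho_l^d}.
$$

Substituting (B.1) and telescoping gives

$$
\mu(E)\ge c\,h_i^{d-i+1}\prod_{l=1}^{i-1}h_l\,2^{\{d-\kappa(s+2)\}g_l}.\tag{B.10}
$$

*The set $E$ is thin.* Let $1\le l<i$. If $j_l\ge1$, then $t_{j_l-1}\le l$, and we use (B.8) at scale $j_l-1$, noting that $a_{j_l-1}\ge2^{-\kappa}a_{j_l}$. If $j_l=0$, we use $E\subset Q_0$. In either case, $E$ lies within

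$$
C\ell2^{-bj_l}/a_{j_l}\le Ch_l2^{(b+\kappa)g_l}
$$

of an affine subspace of dimension at most $l-1$. Here we used $\ell2^{-bj_l^*}\asymp\rho_0^\beta/\rho_l^{\,b}=h_l$.

At scale $j_i^*$, (B.8) also places $E$ within $C\delta h_i$ of an affine subspace of dimension at most $i-1$. Since $i\le d$, Lemma 8(b) yields

$$
\mu(E)\le C\delta\,h_i^{d-i+1}\prod_{l=1}^{i-1}h_l\,2^{(b+\kappa)g_l}.\tag{B.11}
$$

*Comparison.* If $i=1$, the products in (B.10) and (B.11) are empty. If $i\ge2$, then $d\ge2$ and

$$
d-\kappa(s+2)-(b+\kappa)=d-1-b\ge0.
$$

In both cases the two bounds force $c\le C\delta$, which fails for small $\delta$. This proves (B.9).

Hence $\mathbb E\operatorname{err}(f,\phi)^2>\delta^2\ell^{2\beta}\ge\delta^2k^{-2\gamma_m}$. For the matching upper bound on $\mathcal W$, Theorem 1 gives a choice of knots with $\|\Delta\|\le Ck^{-\gamma_m}$. ∎

### B.5 Sparsity Threshold (Theorem 3)

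*Proof.* It suffices to treat large $k$, because $\mathcal W(k,s)\le1$ and $\mathcal W$ is nonincreasing in $k$.

Suppose $s\ge p$. Partition $M$ into at most $k/p$ pieces of diameter $O(k^{-1/d})$, each inside one of finitely many smooth charts. On each piece, use the $p$ monomials in the chart coordinates as features. Taylor's theorem gives error $O(k^{-\beta/d})$, and (B.7) matches it.

Now suppose $s<p$, so that $r\ge1$. Put $\kappa=(\beta-r)/2$ and $a_j=c2^{-\kappa j}$, with $\sum_{j\ge0}a_j\le1/4$. Let $\ell=2^{-J}$ satisfy $\Lambda=k\ell^d\ge1$, and suppose the hypothesis of Lemma 7 holds with $\delta=1$.

Since $\dim L_j<p$, there is a unit vector $w\perp L_j$. In the rescaled coordinates of $Q_j$, the polynomial $g=w^T\nu$ satisfies $|g|\le\lambda_j$ on $E_j$. In those coordinates $Q_0$ has side $2^{-j}$. Equivalence of norms on polynomials of degree at most $r$ therefore gives $\sup_{Q_0}|g|\ge c2^{-jr}$.

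The Remez inequality of Brudnyi and Ganzburg (1973) states that

$$
\sup_B|g|\le\{4d\,\mu(B)/\mu(E)\}^r\sup_E|g|
$$

for a convex body $B\subset\mathbb R^d$, a subset $E\subset B$ of positive measure, and a polynomial $g$ of degree at most $r$. It follows that

$$
\mu(E_j)\le C\ell^d(\lambda_j2^{jr})^{1/r}\le C\ell^d2^{-j\kappa/r}.\tag{B.12}
$$

For $0\le i\le s$, let $j_i=\min\{j:t_j\ge i+1\}$, with $j_i=J+1$ if there is no such $j$. Thus $j_s=J+1$. We have $\log_2(1/q_j)\le\log_2\Lambda+C(j+1)$. When $j_i\ge1$, comparing (B.6) and (B.12) at $j=j_i-1$ gives

$$
j_i\le C\Big(1+\log_2\Lambda+\sum_{l<i}j_l\Big).
$$

This also holds when $j_i=0$. Induction on $i$ yields

$$
J+1\le C_2(1+\log_2\Lambda),\qquad C_2=C_2(\beta,d,s).\tag{B.13}
$$

Choose $\alpha\in(0,1)$ with $C_2\alpha<(1-\alpha)/d$, and choose $J$ so that $k^\alpha\le\Lambda<2^dk^\alpha$. Then $J+1>(1-\alpha)d^{-1}\log_2k$, which contradicts (B.13) for large $k$. So the hypothesis of Lemma 7 fails, and the root mean squared error exceeds $\ell^\beta\ge k^{-(1-\alpha)\beta/d}$. ∎

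### B.6 Saturation (Proposition 4)

*Proof.* Put $h=k^{-1/d}$. By A1 and A2, every ball of radius $t\le1$ has probability at most $Ct^d$. A ball centered on $M$ has probability at least $ct^d$.

Fix a large $R$. Call $x\in M$ *isolated* if $B(x,Rh)$ contains fewer than $K$ knots. For small $c'=c'(K)$, the balls of radius $c'Rh$ around these knots cover at most half of the mass of $B(x,Rh/2)$. Hence

$$
\int_{B(x,Rh/2)}\min_j|y-V_j|^2\,dP(y)\ge c(Rh)^{d+2}.
$$

Integrating over isolated $x$ and applying Fubini's theorem shows that these points have probability at most $CA/R^2$.

Call $x$ *crowded* if $B(x,2Rh)$ contains more than $H$ knots. By Markov's inequality, crowded points have probability at most $CR^d/H$. Choose $R$ and then $H$ so that the points that are neither isolated nor crowded fill at least half of the chart cube $\Omega$. Call these points *regular*.

Divide $\Omega$ into $O(k)$ cubes of side $O(h)$ whose preimages in the chart have diameter at most $Rh$. Within one cube, the regular points use at most $H$ knots in total. They therefore have at most $2^H$ different active sets.

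Let $\eta=\sup_{f\in\mathcal F_\beta}\operatorname{err}(f,\phi)$. Constant multiples of $1,y_1,\dots,y_d$ on $\Omega$ extend to members of the Hölder ball. Thus there are $u_j\in\mathbb R^{d+1}$ with

$$
\Big|(1,y)-\sum_j\phi_j(y)u_j\Big|\le C\eta
$$

outside a set of measure $1/4$. If $C\eta>1/2$, we are done. Otherwise, by Lemma 8(a), the remaining points with a given active set lie within $C\eta$ of a hyperplane. Summing over cubes and active sets gives $1/4\le Ck2^Hh^{d-1}\eta$, so $\eta\ge ch$. ∎

### B.7 Regression with a Knot Budget (Theorem 5)

*Proof.* For Gaussian regression over a uniformly bounded class whose $L^2(P)$ metric entropy at radius $\delta$ has order $\delta^{-d/\beta}$, the minimax squared risk has order $n^{-2\beta/(2\beta+d)}$ (Yang and Barron, 1999). The class $\mathcal F_\beta$ has this entropy, by the classical bounds of Kolmogorov and Tikhomirov (1959) applied in charts. This gives the first term of the lower bound.

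For the second term, draw $f$ as in Theorem 2. The map $\phi$ is independent of $f$, and $\|\hat\theta^T\phi-f\|\ge\operatorname{err}(f,\phi)$. Conditioning on $\phi$ gives a Bayes risk of at least $ck^{-2\gamma_m}$.

For the upper bound, take a rate-optimal unconstrained estimator and project it onto a sufficiently fine finite net of $\mathcal F_\beta$. The result $\tilde f\in\mathcal F_\beta$ is still rate-optimal. Set $\hat\theta_j=\tilde f(V_j)$. By Theorem 1,

$$
\|\hat\theta^T\Pi-f\|\le\|\Delta\|+\|\tilde f-f\|,
$$

which gives the stated order.

Finally, Theorem 11.3 of Györfi et al. (2002) covers truncated least squares over a linear space of dimension at most $k$. When $|f|\le1$ and the noise variance is $1$, it bounds the risk by $Ck(1+\log n)/n$ plus eight times the squared $L^2(P)$ distance from $f$ to the space. We apply it conditionally on the knots and use Theorem 1. ∎
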